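# Continuous Actions at the Price of a Bandit: A Transfer Theorem for Reinforcement Learning and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for value-based reinforcement learning with general function classes are usually exponential in the action dimension, unless the action enters essentially linearly. Bandits admit much richer structure: a concave reward, for example, can be learned with regret polynomial in the dimension. We show that every convex class of reward functions transfers from bandits to reinforcement learning. Suppose that the transition densities are at most $D$ and that the class $\mathcal F$ contains $Q^*$. Suppose also that Bellman backups, viewed as functions of the action, lie in a convex class with bandit regret $Ln^\alpha$. Then regret $\tilde O(L(D\log|\mathcal F|)^{1-\alpha}N^\alpha)$ is attainable on a single trajectory of length $N$, without Bellman completeness, restarts or an exploration floor. For concave backups the regret is $\tilde O(d_A^2\sqrt{DN\log|\mathcal F|})$. The structure is required of the backups of maxima and minima of shifted candidate value functions. Two lower bounds show that structure in the class alone is not enough. A concave class containing $Q^*$ can require exponentially many samples even with a simulator, and a concave Bellman-complete class can require exponentially many episodes.

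## 1 Introduction

Value-based control with continuous actions has to evaluate greedy actions that its data never contain. Haußmann, Çelikok and Kandemir (2026) determine what this costs *fitted Q-iteration (FQI)*. With bounded transition densities and Bellman residuals of smoothness $\beta\le2$ in a $d_A$-dimensional action, the policy loss after $N$ transitions is of order $N^{-\beta/(d_A+2\beta)}$. Their upper bound needs a Bellman-complete class and data with a density floor in the state. Their lower bound shows that smoothness alone gives nothing better, so a high-dimensional action needs other structure.

Concavity is the natural candidate. It makes the greedy step tractable, which is why it is built into several critic architectures (Gu et al., 2016; Amos et al., 2017). In bandits it also removes the dimension from the exponent (Agarwal et al., 2013). We ask when concavity, or any other structure that makes a bandit easy, does the same for *reinforcement learning (RL)*. Our results are statistical, and we make no claim about running time.

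**Two Difficulties.** *Residuals do not inherit the structure.* The usual analysis bounds the Bellman residual at the greedy action by its size on the data. But a difference of two concave functions can be a bump on an exponentially small set of actions. A bandit algorithm copes with this by concentrating on the maximum of one fixed function. In RL, each candidate value function has its own backup, with its own maximum.

*States have to be discovered.* Without restarts, the learner must be optimistic about states it has not visited. Without completeness, it has no class that represents the backup of an optimistic value function.

We handle both difficulties with one target $\varphi$ shared by all candidates. The density bound lets each candidate certify a lower bound on the best one-step value against $\varphi$, and $\varphi$ is defined as a fixed point of these certificates (Lemma 4). Each state then poses a single bandit problem. Either some action attains the certified value, or the observation is informative about a large group of candidates (Lemma 5).

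**Table 1.** *Overview of the Results.* Regret after $N$ transitions under bounded transition densities, with values in $[-1,1]$ and logarithmic factors omitted. "Backups" are those of Assumption 3.

| Structure in the action | Data | Regret |
|---|---|---|
| backups in a convex class with bandit regret $Ln^\alpha$ | one trajectory, or episodes | at most $L(D\log\lvert\mathcal F\rvert)^{1-\alpha}N^\alpha$ (Theorem 6) |
| concave backups | one trajectory, or episodes | at most $d_A^2\sqrt{DN\log\lvert\mathcal F\rvert}$ (Corollary 8(a)) |
| $\beta$-Hölder backups, any $\beta>0$ | one trajectory, or episodes | exponent $(d_A+\beta)/(d_A+2\beta)$ in $N$ (Corollary 8(b)) |
| concave class containing $Q^*$ | any, including a simulator | linear up to $N=e^{\Omega(d_A)}$ (Theorem 9(a)) |
| concave Bellman-complete class | episodes | linear up to $N=e^{\Omega(d_A)}$ (Theorem 9(b)) |

**Theorem 1 (Informal).** *Assume bounded transition densities and $Q^*\in\mathcal F$. If the Bellman backups lie in a convex class of functions of the action, then RL costs no more, up to a logarithmic factor, than $D\log|\mathcal F|$ bandit problems from that class sharing the $N$ rounds. Concave backups therefore give regret polynomial in $d_A$. Concavity of the members of $\mathcal F$ does not, even if $\mathcal F$ is Bellman complete.*

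**Contributions.** *(i)* We prove a transfer theorem from bandits to RL that uses a bandit regret bound as a black box (Theorem 6). *(ii)* We deduce $\sqrt N$ regret with polynomial dependence on $d_A$ for concave backups, and the bandit exponent for every order of smoothness (Corollary 8). *(iii)* We prove two exponential separations between bandits and RL for concave value classes (Theorem 9).

**Related Work.** *Continuous actions.* Haußmann et al. (2026) and Oprescu et al. (2024) use smoothness in the action and pay for $d_A$ in the exponent. The former list sublinear regret of the behavior and smoothness above two as open for FQI. Corollary 8(b) obtains both with a different learner. Hu and Simchi-Levi (2026) determine the minimax regret under Sobolev smoothness in state and action. Eluder-type conditions (Jin et al., 2021) cover linear and generalized linear structure, but concave functions have eluder dimension exponential in $d_A$.

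*Realizability without completeness.* Bounded transition densities allow offline learning from realizability under a floor on the data (Xie and Jiang, 2021). Under the name pushforward coverability, the condition has been used with a local simulator (Mhammedi et al., 2024) and with a class of latent models (Amortila et al., 2024). Jiang et al. (2017) need only realizability under low Bellman rank. Xie et al. (2023) combine completeness with coverability of state–action pairs. These bounds grow with the number of actions, explicitly or through the coverage coefficient.

*Structured bandits.* The decision–estimation coefficient extends bandit structure to contextual bandits, and to model-based RL whenever it can be bounded (Foster et al., 2021). We know of no earlier bound polynomial in $d_A$ for concave structure with a general value class.

*Lower bounds.* A linear $Q^*$ is hard to learn in general (Weisz et al., 2021; Wang et al., 2021). In those constructions the action selects among exponentially many next states, so $D$ is exponential. In ours, $D$ is constant or linear in $d_A$.

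## 2 Setting and assumptions

For a measure $\kappa$ we write $\kappa V=\int V\,d\kappa$, and $\Delta(X)$ denotes the probability measures on $X$. Logarithms are natural.

**Definition 2 (MDP and regret).** An MDP has a Borel state space $S$, a compact metric action space $A$, a transition kernel $P$, an initial law $\rho$ and a discount $\gamma\in(0,1)$. Rewards satisfy $|R|\le1-\gamma$ and have mean $r(s,a)$. The *backup* of a bounded Borel function $V$ is
$$(\mathcal TV)(s,a)=r(s,a)+\gamma\int V\,dP(\cdot\mid s,a).$$
We take $r$ upper semicontinuous and $P$ weakly continuous. Then $Q^*=\mathcal TV^*$ with $V^*=\max_aQ^*(\cdot,a)$, and $|Q^*|\le1$ (Bertsekas and Shreve, 1978).

The learner starts at $S_1\sim\rho$. At time $t$ it chooses $A_t$ and observes $R_t$ and $S_t'\sim P(\cdot\mid S_t,A_t)$. In the *continuing* protocol, $S_{t+1}=S_t'$. In the *episodic* protocol, an independent observed coin sets $S_{t+1}=S'_t$ with probability $\gamma$ and draws $S_{t+1}\sim\rho$ otherwise. The regret is
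$$\mathrm{Reg}_N=\mathbb E\sum_{t=1}^N\bigl(V^*(S_t)-Q^*(S_t,A_t)\bigr).$$

This is the regret of the behavior in the sense of Haußmann et al. (2026). In the episodic protocol, the gaps of one episode sum in expectation to $\rho(V^*-V^\pi)$, where $\pi$ is the policy followed in that episode. So $\mathrm{Reg}_N$ is the total policy loss over about $(1-\gamma)N$ episodes.

**Assumption 1 (Bounded densities).** The learner knows $\lambda\in\Delta(S)$ and $D\ge1$ such that $\rho\le D\lambda$ and $P(\cdot\mid s,a)\le D\lambda$ for all $(s,a)$.

There is no lower bound on any density. The learner cannot restart from $\lambda$, and the dynamics need not mix.

**Assumption 2 (Function class).** $\mathcal F$ is a finite class of at least three upper semicontinuous functions $S\times A\to[-1,1]$. For a known $\varepsilon\ge0$, some $f^*\in\mathcal F$ satisfies $\|f^*-Q^*\|_\infty\le\varepsilon$.

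An infinite class enters through a supremum-norm cover at scale $1/N$. We write $V_f=\max_af(\cdot,a)$. Let $\mathcal V$ be the set of functions $S\to[-1,1]$ that can be built from the shifts $V_f+c$, with $f\in\mathcal F$ and $c\in\mathbb R$, by finitely many pointwise maxima and minima.

**Assumption 3 (Structure in the action).** The learner knows a convex, equicontinuous set $\mathcal G$ of functions $A\to[-1,1]$ such that $(\mathcal TV)(s,\cdot)\in\mathcal G$ for all $V\in\mathcal V$ and $s\in S$.

The assumption puts no restriction on how backups depend on the state, and they need not belong to $\mathcal F$. The modulus of continuity of $\mathcal G$ appears in no bound.

**Assumption 4 (Bandit regret).** There are $L\ge1$ and $\alpha\in[\frac12,1]$ with the following property. For every $n\le N$, some algorithm that chooses $a_1,\dots,a_n$ and observes $h(a_i)$ plus independent standard Gaussian noise satisfies
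$$\mathbb E\sum_{i=1}^n\bigl(\max h-h(a_i)\bigr)\le Ln^\alpha\qquad\text{for all }h\in\mathcal G.$$

**Example 3 (Concave backups).** Let $A$ be a convex body and $r(s,\cdot)$ concave. The backups of $\mathcal V$ are concave in the action in each of the following cases.

(i) *Mixtures.* The map $a\mapsto P(\cdot\mid s,a)$ is affine.

(ii) *Monotone models.* $S\subseteq\mathbb R^{d_S}$, every $V_f$ is nondecreasing, and $a\mapsto P(U\mid s,a)$ is concave for every Borel upper set $U$. This is a standard condition in economic dynamics (Amir, 1996). Each $V\in\mathcal V$ is nondecreasing, and $PV=-1+\int_{-1}^1P(V>u)\,du$.

(iii) *Noisy nonlinear systems with a control cost.* Let $S'=\Phi(s,a)+\sigma\xi$ with $\xi$ standard Gaussian. Suppose that the first two derivatives of $\Phi$ in $a$ have norms at most $L_1$ and $L_2$, that every $V_f$ is $L_0$-Lipschitz, and that $r(s,\cdot)$ is strongly concave with modulus $L_0(L_2+L_1^2/\sigma)$. Each $V\in\mathcal V$ is $L_0$-Lipschitz, so its Gaussian smoothing has gradient at most $L_0$ and Hessian at most $L_0/\sigma$. The chain rule gives the claim.

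## 3 Optimistic targets and exploration in the action

### 3.1 A fixed point of bids

For a bounded Borel function $\varphi$ on $S$ and $f\in\mathcal F$, define
$$c_f=\sup\{\kappa(V_f-\varphi):\kappa\in\Delta(S),\ \kappa\le D\lambda\},\qquad b_f(s)=V_f(s)-\gamma c_f.\tag{1}$$
The number $c_f$ bounds what any one transition loses when $V_f$ is replaced by $\varphi$. We call $b_f(s)$ the *bid* of $f$. If $f=Q^*$, its greedy action earns at least $b_f(s)$ against the continuation value $\varphi$.

Given weights $\nu\in\Delta(\mathcal F)$ and $\tau\in(0,1]$, the target solves
$$\varphi(s)=\max_{B\subseteq\mathcal F,\ \nu(B)>0}\Bigl[\min_{f\in B}b_f(s)-\frac{\tau}{\nu(B)}\Bigr].\tag{2}$$
So a bid counts to the extent that many candidates support it. The bids depend on $\varphi$ through (1), which makes (2) a fixed-point equation.

**Lemma 4 (Optimistic target).** *Equation (2) has a unique bounded Borel solution $\varphi=\varphi_\nu$. Let $\nu'\in\Delta(\mathcal F)$ satisfy $\mathrm{KL}(\nu'\|\nu)\le\tau/20$.*

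*(i) With $z=(\sup\varphi+\inf\varphi)/2$, we have $\varphi-z\in\mathcal V$.*

*(ii) For every $s$ there is $B\subseteq\mathcal F$ with $\nu'(B)\ge\nu(B)/4>0$ and $b_f(s)\ge\varphi(s)+\tau/\nu(B)$ for all $f\in B$.*

*(iii) $(1-\gamma)\sum_f\nu'(f)c_f\le2D\tau\log(18/\tau)$.*

*(iv) Under Assumption 1, if $\|f-Q^*\|_\infty\le\varepsilon$ and $a$ maximizes $f(s,\cdot)$, then $(\mathcal T\varphi)(s,a)\ge b_f(s)-2\varepsilon$.*

Part (iii) is optimism: on average, the candidates barely exceed $\varphi$. Parts (ii) and (iv) say that at every state a group of candidates makes a common testable claim about the one function $(\mathcal T\varphi)(s,\cdot)$.

### 3.2 From bandit regret to an action distribution

**Lemma 5 (Exploration from regret).** *Let Assumption 4 hold, let $n\le N$ and set $\Gamma=L^2n^{2\alpha-1}$. For all $\bar h\in\mathcal G$ and $y\in\mathbb R$ there is $p\in\Delta(A)$ such that every $h\in\mathcal G$ with $\max h\ge y$ satisfies*
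$$y-p\bar h\le8\sqrt{\Gamma/n}+10\sqrt\Gamma\,\|h-\bar h\|_{L^2(p)}.$$

The distribution $p$ is the average action law of the bandit algorithm when it runs on $\bar h$. An algorithm with low regret must notice any $h$ whose maximum is much higher, so $p$ separates every such $h$ from $\bar h$.

## 4 Transfer, rates and lower bounds

### 4.1 Main result

**Theorem 6 (Transfer from bandits to RL).** *Let Assumption 4 hold, and fix either protocol. There is a learner such that, on every MDP satisfying Assumptions 1–3,*
$$\mathrm{Reg}_N\le C\log(2DN)\,L\,(D\log|\mathcal F|)^{1-\alpha}N^\alpha+3\varepsilon N,$$
*where $C$ is an absolute constant.*

With $M=D\log|\mathcal F|$, the main term is $M\cdot L(N/M)^\alpha$ up to the logarithm. This is the regret bound for $M$ bandits of $N/M$ rounds each. The discount enters only through the normalization of the values, and the approximation error is not amplified by $D$ or $L$.

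We first analyze an explicit learner for a prior with finite support on MDPs. Under such a prior, $f^*$ is a random element of $\mathcal F$. Let $\mathcal H_t$ be the history up to and including $S_t$, and let $\nu_t$ be the conditional law of $f^*$ given $\mathcal H_t$.

> **Algorithm 1** (Bayesian learner with parameters $\tau$, $\Gamma$ and a finite set $A_0\subseteq A$). For $t=1,\dots,N$:
>
> 1. If $t=1$ or $\mathrm{KL}(\nu_t\|\nu)>\tau/20$, start a new *phase*: set $\nu=\nu_t$ and $\varphi=\varphi_\nu$, with $z$ as in Lemma 4.
> 2. For $f$ with $\nu_t(f)>0$, let $h_f(a)=\mathbb E[(\mathcal T(\varphi-z))(S_t,a)\mid\mathcal H_t,f^*=f]$.
> 3. Let $\bar h=\sum_f\nu_t(f)h_f$ and $W=\sum_f\nu_t(f)(h_f-\bar h)^2$.
> 4. Play a maximizer $A_t$ of $\bar h+(100\Gamma/\tau)W$ over $A_0$.

Because $\mathcal G$ is convex, $h_f$ and $\bar h$ lie in $\mathcal G$. The objectives in step 4 therefore form an equicontinuous family. We fix $A_0$, independently of the prior, so that maximizing over $A_0$ instead of $A$ loses at most $1/N$.

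**Proposition 7 (Bayesian regret).** *Let Assumption 4 hold, let $n$ and $\Gamma$ be as in Lemma 5, and let $\tau\in(0,1]$. For every finitely supported prior on MDPs satisfying Assumptions 1–3, the prior mean of the regret of Algorithm 1 is at most*
$$5+\frac{(80+200\Gamma)\log|\mathcal F|}{\tau}+2DN\tau\log\frac{18}\tau+8N\sqrt{\Gamma/n}+3\varepsilon N.$$

*Proof sketch.* Within a phase the gaps telescope, which leaves two terms. One is the lack of optimism of $\varphi$, bounded by Lemma 4(iii). The other is $\varphi(S_t)-(\mathcal T\varphi)(S_t,A_t)$, which Lemma 5 bounds by the information gained about $f^*$. A small group $B$ yields little information, and the margin $\tau/\nu(B)$ pays for this. Theorem 6 then follows by minimax duality (Appendix B).

### 4.2 Rates

We use two published bandit bounds for Gaussian noise. Bounded concave functions on a convex body in $\mathbb R^d$ admit regret at most $d^2\sqrt n\,\mathrm{polylog}(n,d)$ (Fokkema et al., 2024). A $\beta$-Hölder ball on $[0,1]^d$ admits regret of order $n^{(d+\beta)/(d+2\beta)}\mathrm{polylog}(n)$; see Bubeck et al. (2011) for $\beta\le1$ and Liu et al. (2021) for $\beta>1$. Both classes are convex, and the logarithms can be absorbed into $L$ because $n\le N$.

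**Corollary 8 (Rates).** *Let Assumptions 1–3 hold with $\varepsilon\le1/N$. Up to logarithmic factors, the following regret is attainable in either protocol.*

*(a) If $A\subset\mathbb R^{d_A}$ is a convex body and $\mathcal G$ consists of concave functions: $d_A^2\sqrt{DN\log|\mathcal F|}$.*

*(b) If $A=[0,1]^{d_A}$ and $\mathcal G$ lies in a $\beta$-Hölder ball, for any $\beta>0$: a constant depending on the ball times*
$$(D\log|\mathcal F|)^{\beta/(d_A+2\beta)}N^{(d_A+\beta)/(d_A+2\beta)}.$$

In (a) the average loss decays as $N^{-1/2}$ in every dimension. In (b) it decays as $N^{-\beta/(d_A+2\beta)}$. For $\beta\le2$, Haußmann et al. (2026) show that this exponent is optimal already with one state and $\log|\mathcal F|=O(\log N)$.

### 4.3 Lower bounds

In a bandit, it is enough that the function to be maximized is concave. The analogue in RL would be a concave $Q^*$. A stronger condition is a concave class that is *Bellman complete*, meaning $\mathcal TV_f\in\mathcal F$ for all $f\in\mathcal F$. Neither can replace Assumption 3.

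**Theorem 9 (Concave classes are not enough).** *For every integer $\ell\ge2$ there is a polytope $A$ of dimension $d_A=31\ell$ with two finite families of MDPs. Each family comes with a class $\mathcal F$ whose members are concave and Lipschitz in the action, and it satisfies Assumptions 1 and 2 with $\varepsilon=0$. For $1\le N\le e^{\ell/96}/(4\ell)$ the following holds.*

*(a) Realizability, any data. Here $\gamma\in[\frac12,1)$ is arbitrary, $D$ is an absolute constant, $\log|\mathcal F|\le4\ell$ and the transition kernel is known. Every learner, even one that chooses each $S_t$ freely, has $\mathrm{Reg}_N\ge(1-\gamma)N/12$ on some member. If it outputs a stationary policy $\hat\pi$, then $\mathbb E\,\rho(V^*-V^{\hat\pi})\ge\frac14$ on some member.*

*(b) Completeness, episodes. Here $\gamma=1-1/\ell$, $D=O(\ell)$, $\log|\mathcal F|\le4\ell^3$, and $\mathcal F$ is Bellman complete for every member. In the episodic protocol, every learner has $\mathrm{Reg}_N\ge N/(124\ell^2)$ on some member.*

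Both families hide a gain in an exponentially small set of actions. Concavity forces $Q^*$ to slope toward this set. But the slope comes from the value of the next state, and that value is realized only by playing hidden actions later, so the data do not reveal it. Taking the maximum of $V^*$ with a suitable constant removes the slope and leaves the gain. This is where the families violate Assumption 3.

## 5 Discussion

**New and Borrowed Ingredients.** Charging regret to information gain, and the form of step 4 in Algorithm 1, follow Russo and Van Roy (2018). The passage from Bayesian to worst-case regret is the one used for convex bandits by Bubeck et al. (2015) and Lattimore (2020). Lemma 5 adapts the change-of-measure argument behind lower bounds in terms of the decision–estimation coefficient (Foster et al., 2021, 2023). Rare updates go back at least to Abbasi-Yadkori et al. (2011). The geometrically fading signal in Theorem 9(b) is an idea of Weisz et al. (2021). The new parts are the fixed point (2), which reduces exploration of an MDP to one bandit problem per step, the resulting transfer theorem, and the two separations under bounded densities.

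**Remaining Problems.** *Computation.* Algorithm 1 needs a posterior, and the worst-case learner comes from a minimax theorem. We have no efficient implementation of either. *Stationary policies.* The learner depends on the history within an episode, and we do not extract a stationary policy from it. *The reference measure.* The bids use $\lambda$, and we do not prove the transfer when $\lambda$ is unknown. As in other results based on density bounds, $D$ may be exponential in the state dimension. *Other closure conditions.* Concave functions of the state are not closed under maxima, so Theorem 6 does not cover general linear systems with convex costs. It is also open whether concavity of $Q^\pi$ for every policy $\pi$ can replace Assumption 3.

## AI Disclosure

Claude (Anthropic) developed the results and wrote the text. The proofs have not been independently verified.

# Appendix

## A Proofs for Section 3

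**Proof of Lemma 4.** Each $c_f$ is $1$-Lipschitz in $\varphi$ for the supremum norm. So the right side of (2) is a $\gamma$-contraction on the bounded Borel functions, and it has a unique fixed point.

(i) By (2), $\varphi$ is a maximum of minima of shifts of the $V_f$. Hence
$$\varphi(s)-\varphi(s')\le\max_f\bigl(V_f(s)-V_f(s')\bigr)\le2,$$
and $\varphi-z$ is a function of the same form with values in $[-1,1]$.

For (ii) and (iii) we use two facts. First, $|V_f-V_g|\le2$ and $|c_f-c_g|\le2$, so any two bids at a state differ by at most $4$. Taking $B=\mathcal F$ in (2) gives
$$b_f(s)-\varphi(s)\le4+\tau\le5\qquad\text{for all }f,s.\tag{3}$$
Second, the squared Hellinger distance is at most the relative entropy:
$$\sum_f\bigl(\sqrt{\nu'(f)}-\sqrt{\nu(f)}\bigr)^2\le\mathrm{KL}(\nu'\|\nu)\le\tau/20.\tag{4}$$

(ii) Let $B$ attain the maximum in (2). Then $b_f(s)\ge\varphi(s)+\tau/\nu(B)$ on $B$, and (3) gives $\nu(B)\ge\tau/5$. By (4) and the triangle inequality in $\mathbb R^B$,
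$$\bigl|\sqrt{\nu'(B)}-\sqrt{\nu(B)}\bigr|\le\sqrt{\tau/20}\le\tfrac12\sqrt{\nu(B)}.$$
So $\nu'(B)\ge\nu(B)/4$.

(iii) Fix $s$ and $x>0$, and let $B_x=\{f:b_f(s)\ge\varphi(s)+x\}$. If $\nu(B_x)>0$, then (2) gives $\varphi(s)\ge\varphi(s)+x-\tau/\nu(B_x)$. So $\nu(B_x)\le\tau/x$ in all cases. With (3),
$$\sum_f\nu(f)\bigl(b_f(s)-\varphi(s)\bigr)_+\le\int_0^5\min\{1,\tau/x\}\,dx=\tau\bigl(1+\log(5/\tau)\bigr).$$
Since $\nu'\le2\nu+2(\sqrt{\nu'}-\sqrt\nu)^2$, inequalities (3) and (4) yield
$$\sum_f\nu'(f)\bigl(b_f(s)-\varphi(s)\bigr)_+\le2\tau\bigl(1+\log(5/\tau)\bigr)+\tau/2\le2\tau\log(18/\tau).\tag{5}$$
Now $V_f-\varphi=\gamma c_f+(b_f-\varphi)$. Integrating against $\kappa\le D\lambda$ and taking the supremum over $\kappa$ gives
$$(1-\gamma)c_f\le D\int(b_f-\varphi)_+\,d\lambda.$$
Average over $\nu'$ and apply (5).

(iv) Write $P$ for $P(\cdot\mid s,a)$, which is at most $D\lambda$. Then
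$$(\mathcal T\varphi)(s,a)=Q^*(s,a)-\gamma P(V^*-\varphi)\ge V_f(s)-\gamma P(V_f-\varphi)-2\varepsilon\ge b_f(s)-2\varepsilon.\qquad\blacksquare$$

**Proof of Lemma 5.** Let $\delta=y-\max\bar h$. We may assume $\delta\le2$, since otherwise no $h\in\mathcal G$ has $\max h\ge y$. If $\delta\le8\sqrt{\Gamma/n}$, let $p$ be the point mass at a maximizer of $\bar h$.

Otherwise let $j=\lceil64\Gamma/\delta^2\rceil$. Then $j\le n$, and $j\le68\Gamma/\delta^2$ because $\Gamma\ge1$ and $\delta\le2$. The algorithm of Assumption 4 for $j$ rounds has average regret at most
$$Lj^{\alpha-1}\le\sqrt{\Gamma/j}\le\delta/8$$
on all of $\mathcal G$. Let $\mathbb P_h$ be the law of its run on $h$, and let $p$ be the average of the laws of $a_1,\dots,a_j$ under $\mathbb P_{\bar h}$. Then $y-p\bar h\le9\delta/8$.

Fix $h\in\mathcal G$ with $\max h\ge y$, let $v=\|h-\bar h\|_{L^2(p)}$, and consider the event
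$$E=\Bigl\{\tfrac1j\textstyle\sum_ih(a_i)\ge y-\delta/2\Bigr\}.$$
Off $E$, the average regret with respect to $h$ exceeds $\delta/2$. Markov's inequality therefore gives $\mathbb P_h(E)\ge\frac34$. On $E$ we have $\frac1j\sum_i|h-\bar h|(a_i)\ge\delta/2$, so $\mathbb P_{\bar h}(E)\le2v/\delta$.

If $v\le\delta/8$, the two probabilities differ by at least $\frac12$. The chain rule and Pinsker's inequality then give
$$jv^2/2=\mathrm{KL}(\mathbb P_{\bar h}\|\mathbb P_h)\ge\tfrac12.$$
So in all cases $v\ge\min\{\delta/8,j^{-1/2}\}\ge\delta/\sqrt{68\Gamma}$. Hence $y-p\bar h\le\frac98\sqrt{68\Gamma}\,v\le10\sqrt\Gamma\,v$. $\blacksquare$

## B Proofs for Section 4.1

### B.1 Bayesian regret

Algorithm 1 is measurable when ties are broken in a fixed order. Its posteriors are Borel functions of the history, because the prior is finite. Among weights $\nu$ with a given support, the contraction in (2) depends continuously on $\nu$, and hence so does $\varphi_\nu$.

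**Proof of Proposition 7.** Write $\varphi_t$, $z_t$ and $c_{t,f}$ for the quantities in force at time $t$, and $\bar h_t$, $W_t$ for those of step 3. All of them, and $A_t$, are $\mathcal H_t$-measurable. After step 1, Lemma 4 applies with $\nu'=\nu_t$.

*Step 1 (decomposition).* Let $u_t=V^*-\varphi_t$ and $P_t=P(\cdot\mid S_t,A_t)$. The Bellman equation gives
$$V^*(S_t)-Q^*(S_t,A_t)=u_t(S_t)-\gamma P_tu_t+e_t,\qquad e_t=\varphi_t(S_t)-(\mathcal T\varphi_t)(S_t,A_t).$$
Given the MDP and $\mathcal H_t$, the state $S_{t+1}$ has law $\gamma P_t+(1-\gamma)\kappa_t$. Here $\kappa_t=P_t$ in the continuing protocol and $\kappa_t=\rho$ in the episodic one. In both cases $\kappa_t\le D\lambda$, so $\kappa_tu_t\le c_{t,f^*}+\varepsilon$. The prior mean of the regret is therefore at most
$$\mathbb E\sum_t\bigl(u_t(S_t)-u_t(S_{t+1})\bigr)+(1-\gamma)\,\mathbb E\sum_tc_{t,f^*}+\mathbb E\sum_te_t+\varepsilon N.\tag{6}$$
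Conditioning on $\mathcal H_t$ and using Lemma 4(iii) bounds the second term by $2DN\tau\log(18/\tau)$.

*Step 2 (phases).* Within a phase, $u_t$ is one fixed function whose oscillation is at most $4$. So the first sum in (6) is at most $4$ times the number of phases.

Let $T_1=1,T_2,\dots$ be the starting times of the phases, with $T_k=N$ if there is no $k$-th phase. These are stopping times, and $\nu_{T_k}$ is the conditional law of $f^*$ given $\mathcal H_{T_k}$. Hence
$$\mathbb E\sum_k\mathrm{KL}(\nu_{T_{k+1}}\|\nu_{T_k})=\mathbb E\sum_k\log\frac{\nu_{T_{k+1}}(f^*)}{\nu_{T_k}(f^*)}\le\mathbb E\log\frac1{\nu_1(f^*)}\le\log|\mathcal F|.\tag{7}$$
Every phase after the first contributes more than $\tau/20$ to the left side. So the first term of (6) is at most $4+80\log|\mathcal F|/\tau$.

*Step 3 (one bandit problem).* Fix $\mathcal H_t$. By Lemma 4(i), Assumption 3 and the convexity of $\mathcal G$, the functions $h_f$ and $\bar h_t$ belong to $\mathcal G$. Take $B$ from Lemma 4(ii) at $s=S_t$, and set
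$$x=\tau/\nu(B),\qquad y=\varphi_t(S_t)-\gamma z_t+x-2\varepsilon.$$

Let $f\in B$ have $\nu_t(f)>0$, and let $a$ maximize $f(S_t,\cdot)$. Lemma 4(iv) holds at this same action in every MDP with $f^*=f$. Averaging over those MDPs gives $h_f(a)\ge y$.

Let $p$ be the distribution of Lemma 5 for $\bar h_t$ and $y$. Since $10\sqrt\Gamma\,v\le x+25\Gamma v^2/x$ for all $v$, every such $f$ satisfies
$$y-p\bar h_t\le8\sqrt{\Gamma/n}+x+\frac{25\Gamma\nu(B)}{\tau}\int(h_f-\bar h_t)^2\,dp.$$
Average over $f\in B$ with the weights $\nu_t(f)/\nu_t(B)$, and use $\nu(B)\le4\nu_t(B)$. The term $x$ cancels, leaving
$$\varphi_t(S_t)-\gamma z_t\le2\varepsilon+8\sqrt{\Gamma/n}+\int\Bigl(\bar h_t+\frac{100\Gamma}\tau W_t\Bigr)dp.$$
By the choice of $A_t$, the integral is at most the value of the integrand at $A_t$, plus $1/N$. Also $\mathbb E[e_t\mid\mathcal H_t]=\varphi_t(S_t)-\gamma z_t-\bar h_t(A_t)$. Therefore
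$$\mathbb E[e_t\mid\mathcal H_t]\le2\varepsilon+8\sqrt{\Gamma/n}+\frac1N+\frac{100\Gamma}\tau W_t(A_t).\tag{8}$$

*Step 4 (information).* The label $Y_t=R_t+\gamma(\varphi_t(S_t')-z_t)$ lies in $[-1,1]$ and is $\mathcal H_{t+1}$-measurable. Its conditional mean is $\bar h_t(A_t)$ given $\mathcal H_t$, and $h_f(A_t)$ if we also condition on $f^*=f$. Pinsker's inequality and data processing give
$$\tfrac12W_t(A_t)\le\sum_f\nu_t(f)\,\mathrm{KL}\bigl(\mathrm{Law}(Y_t\mid\mathcal H_t,f^*=f)\,\|\,\mathrm{Law}(Y_t\mid\mathcal H_t)\bigr)\le\mathbb E[\mathrm{KL}(\nu_{t+1}\|\nu_t)\mid\mathcal H_t].$$
The right side telescopes as in (7), so $\mathbb E\sum_tW_t(A_t)\le2\log|\mathcal F|$. Summing (8) and inserting the three bounds into (6) proves the claim. $\blacksquare$

### B.2 From priors to the worst case

A learner can round each reward at random to $\pm(1-\gamma)$ without changing its mean. This leaves the assumptions and the regret unchanged. So it suffices to treat the set $\mathcal M$ of MDPs that satisfy Assumptions 1–3 and have such two-valued rewards.

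**Lemma 10 (Minimax duality).** *Suppose that for every finitely supported prior on $\mathcal M$, some learner with actions in the finite set $A_0$ has mean regret at most $K$. Then one learner has regret at most $K$ on every member of $\mathcal M$.*

**Proof.** A history $\eta_t$ consists of finitely many states and finitely many discrete variables, where a state that is carried over is recorded once. Equip histories and actions with the product of $\lambda$ and counting measures. By Assumption 1, the law of $(\eta_t,A_t)$ has a density that is a product of two factors. One is bounded and depends only on the MDP. The other is
$$x_t(\eta_t,a_t)=\prod_{j\le t}\pi_j(a_j\mid\eta_j),$$
where $\pi_j$ are the decision rules of the learner.

Let $\mathcal X$ be the set of sequences $(x_1,\dots,x_N)$ of nonnegative $L^\infty$ functions that satisfy, almost everywhere,
$$\sum_{a\in A_0}x_t(\eta_t,a)=x_{t-1}(\eta_{t-1},a_{t-1}),\qquad x_0=1.$$
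Every learner gives an element of $\mathcal X$. Conversely, ratios of Borel versions of an element of $\mathcal X$ define a learner. The rules may be chosen arbitrarily where a ratio is undefined or a constraint fails, since such histories have probability zero in every MDP.

The set $\mathcal X$ is convex, bounded and weak-* closed, hence weak-* compact. The mean regret is affine in the prior, and it is affine and weak-* continuous on $\mathcal X$. For a function that is affine in each argument and continuous on a compact convex first factor, the minimax theorem of Fan (1953) exchanges the minimum over that factor with the supremum over the other. This gives the claim. $\blacksquare$

**Proof of Theorem 6.** Let $M=D\log|\mathcal F|\ge1$. The regret never exceeds $2N$, which settles the case $N\le M$. Otherwise take
$$n=\lceil N/M\rceil,\qquad\Gamma=L^2n^{2\alpha-1},\qquad X=\sqrt{\Gamma MN},\qquad\tau=\frac X{DN}.$$
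Then $n\le\min\{N,2N/M\}$, so $1\le X\le\sqrt2\,LM^{1-\alpha}N^\alpha$.

If $\tau>1$, then $2N\le2X$ and we are done. If $\tau\le1$, we have
$$\Gamma\log|\mathcal F|/\tau=X,\qquad N\sqrt{\Gamma/n}\le X,\qquad\tau\ge(DN)^{-1/2}.$$
So the bound of Proposition 7 is at most $(300+\log(DN))X+3\varepsilon N$ for every prior. Lemma 10 completes the proof. $\blacksquare$

## C Lower bounds

**The common construction.** Let $A$ be the product of $\ell$ probability simplices on $32$ letters, and let $\Theta=\{1,\dots,32\}^\ell$. For $\theta\in\Theta$ define the affine function
$$x_\theta(a)=\frac1\ell\sum_{i=1}^\ell a_i(\theta_i)\in[0,1],$$
which equals $1$ at a vertex of $A$. Call $a$ *hidden* for $\theta$ if $x_\theta(a)>\frac1{16}$. For fixed $a$ and uniform $\theta$, the summands are independent, lie in $[0,1]$ and have mean $\frac1{32}$. The multiplicative Chernoff bound gives
$$\Pr_\theta(a\text{ is hidden})\le e^{-\ell/96}.\tag{9}$$

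Let $Z=(\{1,\dots,\ell\}\times\{1,\dots,32\})^{16}$. The kernel $K(\cdot\mid a)$ on $Z$ draws $16$ independent pairs, each with a uniform index $i$ and a letter from $a_i$. Its density with respect to the uniform law is at most $32^{16}$.

For $\zeta\in Z$, let $\chi_\theta(\zeta)=1$ if $\zeta$ contains a pair of the form $(i,\theta_i)$, and $\chi_\theta(\zeta)=0$ otherwise. Then
$$\int\chi_\theta\,dK(\cdot\mid a)=k(x_\theta(a)),\qquad k(x)=1-(1-x)^{16}.$$

Let $\tilde k$ equal $k$ on $[0,\frac1{16}]$ and follow the tangent of $k$ at $\frac1{16}$ afterwards. Both functions are concave and nondecreasing. Their difference is nondecreasing, and $\tilde k(1)-k(1)=15(15/16)^{16}>5$. Put
$$w=\frac{\tilde k-k}{\tilde k(1)-k(1)}.$$
Then $0\le w\le1$, $w(1)=1$, and $w$ vanishes on $[0,\frac1{16}]$. Moreover,
$$k+tw\ \text{ is concave and nondecreasing for }0\le t\le5,\tag{10}$$
because it is a convex combination of $k$ and $\tilde k$. Finally, $1-k(x)\ge0.356$ for $x\le\frac1{16}$. Below, $x$ stands for $x_\theta(a)$.

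**Proof of Theorem 9(a).** *The family.* Let $S=Z$, let $\rho=\lambda$ be uniform, and let $P(\cdot\mid\zeta,a)=K(\cdot\mid a)$. Then $D=32^{16}$. The MDP with index $\theta$ has the deterministic reward $(1-\gamma)\chi_\theta(\zeta)w(x)$.

The backup of $V_\theta=\gamma+(1-\gamma)\chi_\theta$ is
$$Q_\theta(\zeta,a)=\gamma^2+(1-\gamma)\bigl[\gamma k(x)+\chi_\theta(\zeta)w(x)\bigr].$$
Since $1/\gamma\le2$, property (10) shows that $Q_\theta$ is concave in $a$ and largest at $x=1$. There it equals $V_\theta(\zeta)$, so $Q_\theta=Q^*$. Let $\mathcal F=\{Q_\theta:\theta\in\Theta\}$, for which $\log|\mathcal F|\le\ell\log32\le4\ell$.

*Regret.* An action that is not hidden earns reward $0$ and has gap at least $0.356\,\gamma(1-\gamma)\ge(1-\gamma)/6$, at every state. Draw $\theta$ uniformly, and couple the run of the learner with a reference run in which all rewards are $0$. The reference run is independent of $\theta$, and the two agree until a hidden action is played. By (9), this happens with probability at most $Ne^{-\ell/96}\le\frac18$. So the regret, averaged over $\theta$, is at least $(1-\gamma)N/12$.

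*Final policy.* The output of the reference run and the transitions do not depend on $\theta$. By (9), the mean value of that output is at most $e^{-\ell/96}$. The actual output therefore has mean value at most $(N+1)e^{-\ell/96}\le\frac14$, while $V^*\ge\gamma\ge\frac12$. $\blacksquare$

**Proof of Theorem 9(b).** *The family.* There are *main states* $(j,\zeta)$ with $1\le j\le\ell$ and $\zeta\in Z$. There are *side states* $(j,u)$ with $2\le j\le\ell$ and $u\in\{\pm1\}^\Theta$. There is also an absorbing state $\bot$. The law $\rho$ is uniform on the main states of layer $1$.

Let $q_j=2^{-j}$. For $j<\ell$, the MDP with index $\theta$ moves as follows.

- From $(j,\zeta)$, with probability $\frac12$ it moves to $(j+1,\zeta')$, where $\zeta'\sim K(\cdot\mid a)$. With probability $q_j\chi_\theta(\zeta)w(x)$ it moves to $(j+1,u)$, where $u$ is uniform given $u_\theta=1$. Otherwise it moves to $\bot$.
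- From $(j,u)$ it moves to $(j+1,u')$, where $u'$ is uniform given $u'_\theta=u_\theta$.

Layer $\ell$ leads to $\bot$ and carries all the rewards. The reward at $(\ell,u)$ is $(1-\gamma)u_\theta$. At $(\ell,\zeta)$ it is $1-\gamma$ with probability $q_\ell\chi_\theta(\zeta)$, and $0$ otherwise.

The main layers, the side layers and $\bot$ form $2\ell$ blocks. Let $\lambda$ give them equal mass and be uniform on each. Then Assumption 1 holds with $D=2\ell\cdot32^{16}$.

*Optimal values.* Let $g_j=(1-\gamma)\gamma^{\ell-j}$, $m_\ell=0$ and $m_j=(m_{j+1}+q_{j+1})/2$. Backward induction gives $Q^*_\theta((j,u),a)=g_ju_\theta$ and $V_\theta^*(j,\zeta)=g_j(m_j+q_j\chi_\theta(\zeta))$. For $j<\ell$ it gives
$$Q_\theta^*((j,\zeta),a)=g_j\Bigl[\frac{m_{j+1}}2+\frac{q_{j+1}}2\bigl(k(x)+4\chi_\theta(\zeta)w(x)\bigr)\Bigr].\tag{11}$$
By (10), this function is concave in $a$ and largest at $x=1$.

*The class.* Let $\mathcal T_\theta$ be the backup operator of the MDP with index $\theta$. Let $\mathcal F_\ell$ consist of the mean reward functions on layer $\ell$. For $j<\ell$, define functions on layer $j$ by
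$$\mathcal F_j=\{\mathcal T_\theta V_f:\theta\in\Theta,\ f\in\mathcal F_{j+1}\},$$
with the value $0$ at $\bot$. The product $\mathcal F=\prod_j\mathcal F_j$ contains every $Q_\theta^*$ and is Bellman complete for every $\theta$. Since $|\mathcal F_j|\le|\Theta|^\ell$, we have $\log|\mathcal F|\le4\ell^3$.

Call a function on a layer *plain* if it vanishes on the side states and equals one concave function of $a$ on all main states. We show by backward induction that every member of $\mathcal F_j$ is plain or is the restriction of some $Q^*_\theta$. This holds for $j=\ell$. For $f\in\mathcal F_{j+1}$ there are three cases.

- If $f$ is plain, then $\mathcal T_\theta V_f$ vanishes on side states and is constant on main states. So it is plain.
- If $f=Q_\theta^*$, then $\mathcal T_\theta V_f=Q^*_\theta$.
- If $f=Q_{\theta'}^*$ with $\theta'\ne\theta$, then $u_{\theta'}$ has mean zero under every transition of the MDP $\theta$ into a side state. So $\mathcal T_\theta V_f$ vanishes on side states and equals $g_j(m_{j+1}+q_{j+1}k(x_{\theta'}(a)))/2$ on main states. It is again plain.

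Together with (11), this shows that all members of $\mathcal F$ are concave in the action. They are Lipschitz because $k$ and $w$ are.

*Regret.* We have $g_1\ge1/(e\ell)$. By (11), an action in layer $1$ that is not hidden has gap at least $0.356\,g_1/8\ge1/(62\ell)$.

Draw $\theta$ uniformly, and couple the run with a reference run that has no rewards and sends to $\bot$ all mass that would enter side states. The reference run is independent of $\theta$. The two agree until a hidden action is played or a main state pays a nonzero reward. By (9), this happens with probability at most
$$N\bigl(e^{-\ell/96}+2^{-\ell}\bigr)\le\frac1{2\ell}.$$
In the episodic protocol, $S_t$ lies in layer $1$ with probability at least $1-\gamma=1/\ell$. So at each time the gap is at least $1/(62\ell)$ with probability at least $1/(2\ell)$. The regret, averaged over $\theta$, is therefore at least $N/(124\ell^2)$. $\blacksquare$
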